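\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mgu}{\operatorname{mgu}}
\newcommand{\cl}[1]{#1{\downarrow_{\R}}}

\title{Ground Entailment after Chevalier--Kourjieh Saturation with
Factoring: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short semantic proof of a theorem of Chevalier and Kourjieh. Let
$\prec$ be a well-founded, monotone atom ordering in which $A\prec B$ implies
$\Var(A)\subseteq\Var(B)$. If their saturation procedure terminates on a finite
set $S$ of clauses, then one can decide which ground clauses follow from $S$.
The original proof transforms resolution refutations; ours extends a partial
truth assignment by one atom. Like the original proof, it needs the saturation
to factor literals of both signs. We make this convention explicit and show
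that the statement is false without it.
\end{abstract}

\section{Introduction}

Robinson's resolution rule~\cite{Rob} was designed to refute sets of clauses,
but it can also prepare a set for answering queries. Basin and
Ganzinger~\cite{BaGa} showed that, after saturation under a suitable total
ordering, a ground query can be settled using only instances bounded by the
query. This gives an algorithm when those instances are finite in number and
can be listed. Chevalier and Kourjieh~\cite{CK} dispensed with this finiteness
assumption. Their procedure records, as rewrite rules on atoms, the comparisons
that it meets, and these rules then determine the instances to be examined.
Their main theorem says that ground entailment is decidable whenever the
procedure terminates, provided that the atom ordering is well-founded and
monotone and that passing to a smaller atom introduces no variable.

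We prove this theorem for the same orderings and for arbitrary clauses, in two
steps. Say that a ground clause is \emph{locally entailed} if it follows from
the instances whose atoms are reachable from its own by rewriting.
\begin{enumerate}
\item If the resolvents of pairs of ground instances are locally entailed, then
so are all ground consequences. The reason is that a partial model which cannot
be extended by one more atom falsifies such a resolvent.
\item After saturation these resolvents are locally entailed. Either the
resolved atom is reachable from the resolvent, and the two premises suffice, or
the procedure has examined the resolvent itself.
\end{enumerate}
Neither step uses the completeness of resolution, an ordering on clauses, or a
measure on proofs.

One convention needs care. The proof in~\cite{CK} takes the saturated set to
contain factors on both positive and negative literals, although the printed
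procedure has no step that adds them. We include that step. It cannot be
omitted: otherwise the theorem fails even for Horn clauses
(Proposition~\ref{prop:needed}).

\paragraph{Outline of this paper.}
Section~\ref{sec:setting} fixes notation and Section~\ref{sec:earlier} recalls
earlier results. The two steps occupy Sections~\ref{sec:locality}
and~\ref{sec:saturation}, and the theorem follows in
Section~\ref{sec:decidability}. Section~\ref{sec:comparison} compares the proof
with its predecessors and justifies the convention on factoring.

\section{Formal setting}\label{sec:setting}

\subsection{Basic notions}

\paragraph{Syntax and semantics.}
We work in first-order logic without built-in equality. A \emph{clause} is a
finite set of literals, written as a disjunction. Clauses, rules and inferences
are taken up to renaming of variables. For a ground clause $C$, we write
$S\models C$ if $C$ holds in every Herbrand model of $S$, that is, in every
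truth assignment to the ground atoms that satisfies all ground instances of
clauses of $S$. We use the standard fact that unifiable atoms have a most
general unifier $\sigma$, and that each of their unifiers has the form
$\sigma\rho$.

\paragraph{Orderings.}
Throughout, $\prec$ is a strict partial ordering on atoms that is
\emph{admissible} in the following sense:
\begin{itemize}
\item it is well-founded;
\item it is monotone: $A\prec B$ implies $A\sigma\prec B\sigma$ for all
substitutions $\sigma$;
\item $A\prec B$ implies $\Var(A)\subseteq\Var(B)$, where $\Var$ denotes the
set of variables.
\end{itemize}
An atom $A$ of a clause $C$ is \emph{maximal in $C$} if no atom $B$ of $C$
satisfies $A\prec B$.

\subsection{Resolution}

\paragraph{Ordered resolution.}
Let $C_1=K_1\vee A_1$ and $C_2=K_2\vee\neg A_2$ have no common variable, where
$K_1$ and $K_2$ consist of the remaining literals. If $\sigma=\mgu(A_1,A_2)$
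exists, there is a \emph{resolution inference} with conclusion
$(K_1\vee K_2)\sigma$. It is
\begin{itemize}
\item \emph{a priori ordered} if $A_j$ is maximal in $C_j$ for $j=1,2$;
\item \emph{a posteriori ordered} if $A_j\sigma$ is maximal in $C_j\sigma$ for
$j=1,2$, and the atom $A_1\sigma$ does not occur in $K_1\sigma$.
\end{itemize}

\paragraph{Factoring.}
A \emph{factor} of $C$ is a clause $C\theta$, where $\theta$ is a most general
unifier of two distinct literals of $C$ of the same sign. It has fewer literals
than $C$. It is \emph{ordered} if the atoms of both literals are maximal
in~$C$.

\paragraph{Ground entailment problem.}
For a fixed set $S$ of clauses, this problem asks whether a given ground clause
$C$ satisfies $S\models C$.

\section{Decidable fragments of first order logic}\label{sec:earlier}

\subsection{The results of McAllester and of Basin and Ganzinger}

McAllester~\cite{McA} studied finite sets of Horn clauses whose ground
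consequences can always be derived using only subterms of the terms at hand.
Ground entailment is decidable in polynomial time for each such set. Basin and
Ganzinger~\cite{BaGa} replaced the subterm relation by a term ordering,
admitted arbitrary clauses, and derived the resulting \emph{order locality}
from saturation under a posteriori ordered resolution. Order locality alone
does not give an algorithm, since a term may have infinitely many smaller
terms.

\subsection{The result of Chevalier and Kourjieh}

In~\cite{CK} the set of all smaller atoms is replaced by the set of atoms
reachable under a finite rewriting system, which is built during saturation.
The rewriting system, the notion of redundancy, the procedure and
Theorem~\ref{thm:main} below all come from that paper. We restate what we need
and assume none of its results.

\section{Locality and redundancy}\label{sec:locality}

\begin{definition}[Rewriting atoms]
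A \emph{rewriting system} $\R$ is a set of rules $B\to A$, where $A$ and $B$
are atoms with $A\prec B$. Such a rule gives a step $B\tau\to_{\R}A\tau$
whenever $B\tau$ is ground. A set of ground atoms is \emph{closed} if no step
leads out of it. For a ground clause $E$, the least closed set containing the
atoms of $E$ is written $\cl{E}$. For any clause $C$, the system $\R(C)$
consists of all rules $B\to A$ such that $A\prec B$ are atoms of $C$.
\end{definition}

By admissibility, every step leads to a strictly smaller ground atom. For a set
$D$ of ground atoms, let $S[D]$ be the set of those ground instances of clauses
of $S$ whose atoms all lie in $D$.

\begin{definition}[Local entailment and redundancy]\label{def:local}
Given $S$ and $\R$, a ground clause $E$ is \emph{locally entailed} if
$S[\cl{E}]\models E$. A clause is \emph{redundant} if each of its ground
instances is locally entailed.
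\end{definition}

Every member of $S$ is redundant, and a redundant clause stays so when $S$ and
$\R$ grow. In~\cite{CK} local entailment is expressed by the existence of a
ground resolution refutation of $S[\cl{E}]$ together with the negated literals
of $E$. This is equivalent, since propositional resolution is sound and
complete. Only soundness matters for the theorem: all we shall use is that a
clause which passes the redundancy test satisfies Definition~\ref{def:local}.

\begin{lemma}\label{lem:decide}
If $S$ and $\R$ are finite, local entailment is decidable.
\end{lemma}

\begin{proof}
By the condition on variables, each rule rewrites a ground atom in at most one
way, found by matching. By well-foundedness there is no infinite sequence of
steps. Hence $\cl{E}$ is finite by K\"onig's lemma, and exhaustive rewriting
computes it. Matching the atoms of each clause of $S$ against $\cl{E}$ then
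computes the finite set $S[\cl{E}]$, and a truth table decides whether this set
entails $E$. \qed
\end{proof}

A \emph{ground resolvent} of $S$ is a clause $E_1\vee E_2$ such that
$E_1\vee A$ and $E_2\vee\neg A$ are ground instances of clauses of $S$, for
some atom $A$ that occurs in neither $E_1$ nor $E_2$. No ordering condition is
imposed.

\begin{proposition}\label{prop:criterion}
Let $S$ be a set of clauses and $\R$ a rewriting system. If every ground
resolvent of $S$ is locally entailed, then so is every ground clause $C$ with
$S\models C$.
\end{proposition}

\begin{proof}
A \emph{partial model} is a truth assignment on a closed set $D$ that satisfies
$S[D]$. An assignment \emph{falsifies} a ground clause if it makes all its
literals defined and false. A partial model cannot falsify a locally entailed
clause $E$: its domain would contain $\cl{E}$, so it would satisfy $S[\cl{E}]$
and therefore $E$.

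Suppose that $C$ is not locally entailed. Then some partial model with domain
$\cl{C}$ falsifies $C$. Since clauses are finite, the union of a chain of
partial models is a partial model. By Zorn's lemma, ours extends to a maximal
partial model $I$, with domain $D$ say.

Assume that some ground atom lies outside $D$, and take a $\prec$-minimal one,
$A$. Then $D\cup\{A\}$ is closed. As $I$ is maximal, setting $A$ false
falsifies a clause of $S[D\cup\{A\}]$, and so does setting $A$ true. Both
clauses mention $A$, because $I$ satisfies $S[D]$. They are therefore
$E_1\vee A$ and $E_2\vee\neg A$, with $E_1$ and $E_2$ falsified by $I$. So $I$
falsifies the ground resolvent $E_1\vee E_2$, which is locally entailed. This
is a contradiction.

Thus $I$ is a Herbrand model of $S$ in which $C$ is false, and
$S\not\models C$. \qed
\end{proof}

\section{Saturation}\label{sec:saturation}

Figure~\ref{fig:procedure} gives the procedure of~\cite[Fig.~3]{CK}, with the
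factoring step written out. A run \emph{terminates} with output $(S',\R)$ if it
meets the stopping condition after finitely many steps.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.94\linewidth}{
\begin{description}
\item[Input:] a finite set $S$ of clauses.
\item[Initialization:] put $S':=S$ and $\R:=\bigcup_{C\in S}\R(C)$.
\item[Resolution step:] choose an a priori ordered inference with premises
$C_1,C_2\in S'$, unifier $\sigma$ and conclusion $K$. Treat it by the first
case that applies.
\begin{itemize}
\item \emph{Non-maximality:} if it is not a posteriori ordered, add
$\R(C_1\sigma)\cup\R(C_2\sigma)$ to $\R$.
\item \emph{Redundancy:} if $K$ is redundant for $(S',\R)$, change nothing.
\item \emph{Discovery:} add $K$ to $S'$ and $\R(K)$ to $\R$.
\end{itemize}
\item[Factoring step:] choose a factor $F$ of a clause of $S'$, and add $F$ to
$S'$ and $\R(F)$ to $\R$.
\item[Iteration:] apply these steps until every a priori ordered inference from
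$S'$ has been treated and $S'$ contains the ordered factors of its clauses.
\end{description}}}
\caption{Saturation procedure}\label{fig:procedure}
\end{figure}

At every stage $S'$ and $\R$ are finite, and $\R(C)\subseteq\R$ for all
$C\in S'$. Moreover $S'$ has the same models as $S$, since only consequences
are added.

\begin{proposition}\label{prop:saturation}
If saturation terminates with output $(S',\R)$, then every ground resolvent of
$S'$ is locally entailed with respect to $(S',\R)$.
\end{proposition}

\begin{proof}
Let $E=E_1\vee E_2$ be the ground resolvent of $G_1=E_1\vee A$ and
$G_2=E_2\vee\neg A$. If $A\in\cl{E}$, then $G_1$ and $G_2$ belong to
$S'[\cl{E}]$ and entail $E$. So assume that $A\notin\cl{E}$. Then:
\begin{quote}
$(*)$ If $C$ is a clause with $\R(C)\subseteq\R$ and $C\tau\in\{G_1,G_2\}$,
then every atom $B$ of $C$ with $B\tau=A$ is maximal in $C$.
\end{quote}
Indeed, an atom $B'\succ B$ of $C$ would give a step $B'\tau\to_{\R}A$. Being
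greater than $A$, the atom $B'\tau$ would occur in $E$, and we would have
$A\in\cl{E}$.

For $j=1,2$, choose a clause $C_j\in S'$ with the fewest literals among those
having $G_j$ as an instance. Rename the two apart, and take $\tau$ with
$C_j\tau=G_j$ for both $j$. Exactly one literal of $C_j$ has its atom sent to
$A$ by $\tau$. For two such literals would have the same sign, and by $(*)$
their most general unifier would give an ordered factor: a shorter clause of
$S'$ that still has $G_j$ as an instance. Hence
\[
C_1=K_1\vee A_1,\qquad C_2=K_2\vee\neg A_2,\qquad
A_j\tau=A,\qquad K_j\tau=E_j .
\]
Write $\tau=\sigma\rho$ with $\sigma=\mgu(A_1,A_2)$. By $(*)$, the inference
with conclusion $K=(K_1\vee K_2)\sigma$ is a priori ordered, so it has been
treated.

Suppose it fell under \emph{Non-maximality}. Then $\R(C_j\sigma)\subseteq\R$,
so $(*)$, applied to $C_j\sigma$ and $\rho$, shows that $A_j\sigma$ is maximal
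in $C_j\sigma$. Also $A_1\sigma$ does not occur in $K_1\sigma$, since $A$ does
not occur in $E_1$. The inference is thus a posteriori ordered, a
contradiction.

So $K$ was either found redundant or added to $S'$. In both cases it is
redundant for the output, and its ground instance $K\rho=E$ is locally
entailed. \qed
\end{proof}

\section{Decidability of the ground entailment problem}\label{sec:decidability}

We can now conclude with the main theorem of~\cite{CK}.

\begin{theorem}\label{thm:main}
Let $\prec$ be a well-founded, monotone atom ordering in which $A\prec B$
implies $\Var(A)\subseteq\Var(B)$. If saturation with respect to $\prec$, with
factoring as in Figure~\ref{fig:procedure}, terminates on a finite set $S$ of
clauses, then $S$ has a decidable ground entailment problem.
\end{theorem}

\begin{proof}
Let $(S',\R)$ be the output and $C$ a ground clause. Then
\[
S\models C\iff S'\models C\iff S'[\cl{C}]\models C .
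\]
The first equivalence holds because $S$ and $S'$ have the same models. In the
second, the forward implication follows from
Propositions~\ref{prop:criterion} and~\ref{prop:saturation}, and the converse
holds because a clause entails its instances. The last condition is decidable
by Lemma~\ref{lem:decide}. \qed
\end{proof}

\section{Comparison with existing works}\label{sec:comparison}

\paragraph{The original proof.}
The only earlier proof of Theorem~\ref{thm:main} known to us is that
of~\cite{CK}. It obtains ground refutations from the completeness of resolution
and chooses one whose set of non-local atoms is minimal in the set extension of
$\prec$. It then eliminates a maximal non-local atom from the leaves, replaces
each resulting clause by instances that entail it locally, appeals to
completeness again for a new refutation, and checks that the measure has
decreased. Proposition~\ref{prop:criterion} replaces all this by an argument
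about two clauses and one truth value. Its hypothesis also takes the place of
the three-part definition of a saturated set in~\cite{CK}.

The remaining ingredients have counterparts there. Lemma~\ref{lem:decide} is
Lemmas~2 and~3 of~\cite{CK}, with the same argument. The observation $(*)$ does
the work of both Lemma~4 of~\cite{CK} and Claim~2 in the proof of its
Proposition~2. The passage from $G_j$ to $C_j$ is the usual lifting
argument~\cite{Rob}.

\paragraph{Sources of the method.}
That two clauses blocking both values of an atom have a false resolvent is a
classical observation. It underlies semantic trees~\cite{KH}, model generation
after directional resolution~\cite{DR}, and the model construction for ordered
resolution~\cite{BG}. Bezem~\cite{Bez} used Zorn's lemma in completeness proofs
for resolution. McAllester~\cite{McA} characterized locality of Horn clauses by
enlarging a subterm-closed set one term at a time; see
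also~\cite[Sect.~5]{GM}. Ganzinger~\cite{Gan} and
Sofronie-Stokkermans~\cite{Sof} derived locality from the embeddability of
partial models in total ones. Our contribution is to apply these ideas to sets
of atoms closed under $\R$, where the redundancy test of~\cite{CK} supplies
exactly what the extension step needs.

\paragraph{The role of factoring.}
In~\cite{CK} factoring is one of the two rules of ordered resolution. It is
displayed for positive literals only, and the printed procedure lists only
inferences with two premises. The proof of Proposition~2 there, however, takes
both premises to be already factored members of the saturated set, including
the premise in which the resolved atom is negative. Our factoring step provides
this.

One may instead build factoring into resolution, as Robinson does, by resolving
on several literals with maximal atoms in each premise at once. The proof of
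Proposition~\ref{prop:saturation} covers that reading too: omit the choice of
shortest clauses, and resolve on all literals whose atoms $\tau$ sends to $A$.
The weaker readings below make the theorem false. To show this we use the fact
that definite Horn clauses simulate Turing machines, so that some finite set of
them has an undecidable set of ground atomic consequences~\cite{Tar}.

\begin{proposition}\label{prop:needed}
Change the procedure, and its stopping condition accordingly, in any one of
three ways: omit factoring, factor only positive literals, or discard redundant
factors. Then there is a finite set of Horn clauses whose ground entailment
problem is undecidable and on which saturation terminates for every admissible
ordering.
\end{proposition}

\begin{proof}
Let $H$ be a finite set of definite clauses with undecidable ground atomic
consequences. Give each predicate one more argument, and write $A^t$ for the
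atom $A$ with $t$ in the new place. Fix a constant $c$. Form $H^*$ by replacing
each clause $B\vee\bigvee_i\neg A_i$ of $H$ by
\[
B^c\vee\bigvee_i\bigl(\neg A_i^{y_i}\vee\neg A_i^{z_i}\bigr),
\]
where the $y_i$ and $z_i$ are distinct new variables. A model of $H$ gives a
model of $H^*$ by ignoring the new argument, and a model of $H^*$ gives a model
of $H$ by fixing it to $c$. So $H\models B$ if and only if $H^*\models B^c$,
for every ground atom $B$. Ground entailment for $H^*$ is therefore
undecidable.

In any resolution inference from $H^*$, the second premise has the form
$C_2=K_2\vee\neg A_i^{y_i}$, up to exchanging $y_i$ and $z_i$. Then
$K_2=C_2\{y_i\mapsto z_i\}$. Each ground instance of the conclusion thus
contains a ground instance of $C_2$, so the conclusion is redundant and
\emph{Discovery} never applies. No factor is added either: no clause has two
positive literals, and every factor is redundant, being an instance of its
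premise. The clause set never changes, and the run stops once its finitely many
inferences have been treated. \qed
\end{proof}

\section{Conclusion}

For an admissible ordering, a terminating saturation with factoring makes every
ground resolvent locally entailed. This lets every partial model on a closed
set of atoms grow into a Herbrand model, which is the locality property behind
the theorem of Chevalier and Kourjieh. The hypothesis of
Proposition~\ref{prop:criterion} is also necessary, since ground resolvents are
consequences. It therefore characterizes locality with respect to a rewriting
system, whether or not the clauses were obtained by saturation.

\end{document}
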